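\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\d{\delta}
\def\s{\sigma}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The firing cost of memorization in threshold and ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network with about $\sqrt K$ neurons can memorize any labels of $K$ separated unit vectors. We ask how many of these neurons have to fire on a data point. A count of firing patterns suggests that a bounded number should be enough. We show that for $\d$-separated data the answer is of order $\log K+\sqrt{\log K}/\d$ for threshold networks and $\log K$ for ReLU networks. The lower bounds hold at every depth, even with $K^{0.99}$ neurons. They come from a geometric fact: a network that fires sparsely is constant on a large part of the sphere.
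\end{abstract}

\maketitle

\section{Introduction}

A brain pays for its neurons when they fire. How much activity does it take to recall a memory? Can a network save activity by keeping more neurons in reserve?

These questions are suggested by Vershynin's theorem on memory capacity \cite{V}. Its proof makes the neurons fire rarely, by giving them large biases, and uses the resulting sparsity to pull the data points apart. Sparsity is a tool there. In this paper we treat it as a resource and determine how far it can be pushed.

\subsection{Networks and their energy}

We use the model of \cite{V}. A {\em network} is a composition $F=\Phi_L\circ\cdots\circ\Phi_1$, $L\ge2$, of layers $\Phi_l(x)=\phi(V_lx-b_l)$ with arbitrary real weights and biases. The activation $\phi$ acts on each coordinate. It is either the threshold function $\one_{\{t>0\}}$ or the ReLU function $t_+$, and it may change from layer to layer. The last layer is a single threshold neuron. We speak of a {\em threshold network} or a {\em ReLU network} when all hidden layers are of that type. Input nodes are not counted as neurons. The network {\em memorizes} points $x_1,\ldots,x_K$ with labels $y_k\in\{0,1\}$ if $F(x_k)=y_k$ for all $k$.

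A neuron {\em fires}, or emits a {\em spike}, if its output is nonzero. Let $S(x)$ be the number of spikes in the whole network on input $x$, and $S_1(x)$ the number in the first hidden layer. Define the {\em energy of memorization}
$$
E_{\rm thr}(K,N,\d)
$$
as the least $s$ with the following property. In any dimension, any $K$ unit vectors at mutual distances at least $\d$, with any labels, can be memorized by a threshold network that has at most $N$ neurons and satisfies $S(x_k)\le s$ for all $k$. Define $E_{\rm ReLU}(K,N,\d)$ in the same way.

With $K+1$ neurons, two spikes suffice: cut off each point by its own hyperplane. The question is what happens in smaller networks, where the data points must share neurons.

\subsection{The history of the problem}

Baum \cite{Baum} asked whether $O(\sqrt K)$ threshold neurons can memorize $K$ points. Vershynin \cite{V} showed that they can, up to logarithmic factors, if the points are separated. His second hidden layer has width $d$ and emits about $\sqrt d$ spikes, which is roughly $K^{1/4}$ in a network of this size. Rajput, Sreenivasan, Papailiopoulos and Karbasi \cite{R} improved the dependence on the separation, using $O(\d^{-1}\log^2K+\sqrt K\log^2K)$ neurons. Their first layer consists of about $\d^{-1}\log K$ random hyperplanes, half of which fire on a typical point. Neither paper tries to minimize the number of spikes.

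This number was introduced as a complexity measure for threshold circuits by Uchizawa, Douglas and Maass \cite{UDM}. Lower bounds for explicit Boolean functions can be found in \cite{UA} and its references. Awasthi, Dikkala, Kamath and Meka \cite{A} study learning of sparsely activated networks with one hidden layer on the Boolean cube, and remark that sparsity looks harder to achieve for Gaussian inputs. See also \cite{Li} for generalization bounds, and \cite{BV} for the capacity of one layer with sparse targets.

The natural way to bound activity from below is to count firing patterns, as is done for spiking networks in \cite{W}. In our problem this gives only a constant, since $N\ge\sqrt K$ neurons already have about $K^2$ patterns with four spikes. For some data a constant is the truth. Let the points be the $K=2^n$ vertices of a cube, with $n$ even. The first layer can indicate the value of each half of the input, the second can look up the label, and the output can take an OR. This uses $3\sqrt K+1$ neurons and four spikes. We know of no earlier result which shows that separated data may need more than a bounded number.

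\subsection{Main result}

Below, $C$ and $c$ are positive absolute constants, and $\asymp$ means equality up to such constants.

\begin{theorem}[Energy of memorization]\label{thm: main}
Let $C\sqrt K\le N\le K^{0.99}$. Then
\begin{align}
E_{\rm thr}(K,N,\d)&\asymp\log K+\frac{\sqrt{\log K}}{\d}
 &&\text{for } N^{-0.99}\le\d\le1,\label{eq: thr}\\
E_{\rm ReLU}(K,N,\d)&\asymp\log K
 &&\text{for } 0<\d\le1.\label{eq: relu}
\end{align}
The upper bound in \eqref{eq: thr} is attained with five hidden layers. The lower bound in \eqref{eq: thr} holds even for the average of $S_1$ over the data.
\end{theorem}

The number of neurons does not appear in either formula. A network with $K^{0.99}$ neurons must fire as much, up to a constant factor, as one with $C\sqrt K$.

The two terms in \eqref{eq: thr} meet at $\d=1/\sqrt{\log K}$. Up to an iterated logarithm, this is the separation assumed in \cite{V}. That scale is not needed for memorization itself \cite{R}, but it turns out to be the scale below which threshold neurons start to cost more energy than ReLU neurons.

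The lower restrictions on $N$ and $\d$ are close to necessary for threshold networks. The VC bound of \cite{BH} forces $N\gtrsim\sqrt{K/\log K}$, and points on a circle with alternating labels force $N\gtrsim\min(K,1/\d)$.

\subsection{What is one spike worth?}

Counting suggests that each additional spike could multiply the capacity by $N$. On typical data, the capacity grows at most like $e^{Cs}$ with the number $s$ of spikes.

\begin{theorem}[Random data]\label{thm: random}
Let $K\ge C$ and $n\ge\log^4K$. Let $x_1,\ldots,x_K$ be independent and uniform on the unit sphere in $\R^n$, with independent uniform labels. With probability at least $1-1/K$, every network that memorizes these data satisfies
\begin{equation}\label{eq: capacity}
K\le Nn\log K\cdot e^{C(s+1)},
\end{equation}
where $N$ is its number of neurons and $s=\max_kS(x_k)$. If the first hidden layer has threshold activation, one may take $s=\frac1K\sum_kS_1(x_k)$.
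\end{theorem}

The depth, the weights and the mix of activations are unrestricted here.

\section{The method}

\subsection{Silence}

A neuron of the first layer fires on a spherical cap. If there are $s$ spikes on average, the measures of these caps add up to about $s$. One would like the caps to overlap evenly, so that all cells of their arrangement are small. In high dimensions this is impossible. \v{S}id\'ak's inequality says, roughly, that small caps cover the sphere no better than independent events do, so they leave a set of measure $e^{-Cs}$ uncovered. (Gluskin \cite{G} used the inequality in this way to bound volumes of polytopes.) On this set only $O(s)$ large caps remain to tell the points apart. Hence a threshold network is constant on a polytope of measure $e^{-Cs}$ with at most $N$ facets. Such a polytope contains data points of both labels, unless \eqref{eq: capacity} holds.

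A second use of \v{S}id\'ak's inequality shows that a random pair of points at distance $\d$ is separated by no cap with probability at least $\exp(-Cs\d\sqrt{\log K})$. This gives the second term in \eqref{eq: thr}.

\subsection{Deeper layers}

The argument above is not enough for ReLU networks. A single spike can carry a real number that identifies the data point, and later layers can decode it. The inputs to those layers are far from Gaussian.

Two things survive. On a fixed firing pattern the input to the next layer is log-concave, and its dimension is at most the number of spikes just emitted. We prove that for a log-concave measure in dimension $d$, every arrangement of halfspaces has a cell of measure $e^{-C(d+\nu)}$, where $\nu$ is the number of halfspaces containing {\em that cell}. Each layer is thus charged only for spikes that are really emitted, and the charges add up over any depth.

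\subsection{The constructions}

For threshold networks we start from the sparse Gaussian layer of \cite{V}, made much sparser. We split it into groups and keep only the parity of the number of spikes in each group. Compression by parities also appears in \cite{R}. Here it costs no more spikes than the first layer did. The resulting codes are looked up in a cascade of hash tables, each of which costs three spikes. For ReLU networks we project the data onto a line and run a binary search.

\subsection{Further observations and questions}

The logarithm in Theorem~\ref{thm: main} is the price of letting the first-layer neurons decide independently. If they may inhibit one another, a bounded number of spikes is enough (Proposition~\ref{prop: inhibition}). Inhibition is also used to save energy in \cite{UDM}, and it is compared with plain thresholding, in a problem of approximation, in \cite{DT}.

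We do not determine the least {\em average} number of spikes for ReLU networks. We also leave open the range $K^{0.99}<N<K$, where \eqref{eq: capacity} suggests the answer $\log(K/N)$ for fixed $\d$.

\subsection{The rest of the paper}

Section~\ref{s: cells} treats log-concave inputs and Section~\ref{s: silence} treats the first layer on the sphere. Section~\ref{s: sampling} deduces the lower bounds. The constructions are in Section~\ref{s: constructions}, and Section~\ref{s: assembly} collects the results.

Logarithms are natural. We write $\s$ for the uniform probability measure on the sphere, $\gamma$ for a standard normal variable, and $Q(t)=\P\{\gamma>t\}$. The constants $C,c$ may change from line to line, and $K$ is always larger than a suitable absolute constant. A {\em halfspace} may be open or closed. The empty set and the whole space also count as halfspaces.

\section{Heavy cells}\label{s: cells}

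We use the standard properties of log-concave probability measures \cite{Bo}. Such a measure has a log-concave density on the affine hull of its support. Its affine images, and its conditionings on convex sets, are log-concave. The tail function of each of its one-dimensional marginals is log-concave.

Given halfspaces $H_1,\ldots,H_N$, a {\em cell} is a maximal set on which all their indicators are constant. Let $\nu(x)$ be the number of the halfspaces that contain $x$, and $\nu(A)$ its value on a cell $A$.

\begin{lemma}[Heavy cell]\label{lem: cell}
Let $\mu$ be a log-concave probability measure on $\R^d$ and let $s\ge0$. For any finite family of halfspaces, at least one of the following holds:
\begin{enumerate}[(a)]
\item some cell $A$ satisfies $\nu(A)\le s$ and $\mu(A)\ge e^{-C(d+\nu(A))}$;
\item $\mu\{\nu>s\}\ge e^{-C(d+s)}$.
\end{enumerate}
\end{lemma}

The proof uses an averaging argument of Stein \cite{St} and a selection procedure modeled on Hofer's lemma \cite{HV}.

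\begin{proof}
The lemma is trivial for a point mass. Passing to the affine hull, we may assume that $d\ge1$ and that $\mu$ has an upper semicontinuous log-concave density $f$ with maximum at the origin.

\smallskip
{\em Step 1. A symmetric body.}
Let $D=\{f\ge16^{-d}f(0)\}$, a convex body. Outside $D$ we have
$$
f(x)\le4^{-d}\sqrt{f(0)f(x)}\le4^{-d}f(x/2).
$$
Integrating gives $\mu(D^c)\le2^{-d}\le1/2$, so $f(0)|D|\ge1/2$, where $|\cdot|$ is volume. Next,
$\int_D|D\cap(2x-D)|\,dx=2^{-d}|D|^2$. So there is a point $x_0$ for which the symmetric convex body $B=(D-x_0)\cap(x_0-D)$ has $|B|\ge2^{-d}|D|$. On $x_0+B$ we then have $f\ge64^{-d}/|B|$. Consequently,
\begin{equation}\label{eq: fraction}
\mu(A)\ge\alpha\,(r/64)^d
\quad\text{if $A$ fills a fraction $\alpha$ of some } x+rB\subset x_0+B.
\end{equation}

A halfspace that contains $x$ contains $x+z$ or $x-z$. Thus $\nu(x)\le\nu(x+z)+\nu(x-z)$, and by the symmetry of $B$,
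\begin{equation}\label{eq: half}
\nu\ge\nu(x)/2\quad\text{on at least half of } x+rB.
\end{equation}

{\em Step 2. Choosing a center.}
Start from $x_0$. Given $x_j$, stop if $\nu(x_j)>2s$, or if $\nu\le\nu(x_j)+d$ everywhere on $x_j+2^{-j-1}B$. Otherwise choose $x_{j+1}\in x_j+2^{-j-1}B$ with $\nu(x_{j+1})>\nu(x_j)+d$. By induction,
$$
x_j+2^{-j}B\subset x_0+B\quad\text{and}\quad\nu(x_j)\ge jd.
$$
In particular the procedure stops, say at $x_j$. Put $m=\nu(x_j)$.

Suppose that $m>2s$. Since we did not stop earlier, $(j-1)d\le2s$. By \eqref{eq: half} and \eqref{eq: fraction},
$$
\mu\{\nu>s\}\ge\tfrac12\,64^{-d}\,2^{-jd}\ge e^{-C(d+s)},
$$
which is (b). So we may assume that $m\le2s$ and that $\nu\le m+d$ on $x_j+2^{-j-1}B$.

\smallskip
{\em Step 3. Shrinking reduces entropy.}
Let $X$ be uniform on $x_j+2^{-j-1}B$. Then $Y=(X+x_j)/2$ is uniform on $x_j+2^{-j-2}B$. Put $p_i=\P\{X\in H_i\}$ and $q_i=\P\{Y\in H_i\}$, so that $\sum_ip_i\le m+d$. We claim that the binary entropy function $h$ satisfies
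\begin{equation}\label{eq: entropy}
h(q_i)\le3p_i.
\end{equation}
This is clear if $H_i$ is empty. If $x_j\in H_i$, then $p_i\ge1/2$ and it is clear again. Otherwise $H_i$ agrees, up to its boundary, with $\{x:\ip{w}{x-x_j}>t\}$ for some $w\ne0$ and $t\ge0$. The function $\varphi(t)=\P\{\ip{w}{X-x_j}>t\}$ is log-concave and $\varphi(0)=1/2$. Hence
$$
q_i=\varphi(2t)\le2\varphi(t)^2=2p_i^2.
$$
Now \eqref{eq: entropy} follows from $h(q)\le q\log(1/q)+q\le2\sqrt q$.

\smallskip
{\em Step 4. Conclusion.}
By \eqref{eq: entropy} and subadditivity, the cell containing $Y$ has entropy at most $3(m+d)$. By Markov's inequality, with probability at least $2/3$ it is a cell $A$ with $\P\{Y\in A\}\ge e^{-9(m+d)}$. By \eqref{eq: half}, with probability at least $1/2$ it has $\nu(A)\ge m/2$. So some cell $A$ has both properties. Using \eqref{eq: fraction} and $jd\le m$, we get
$$
\mu(A)\ge64^{-d}\,2^{-(j+2)d}\,e^{-9(m+d)}\ge e^{-C(d+m)}.
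$$
If $\nu(A)\le s$, this gives (a), because $m\le2\nu(A)$. If $\nu(A)>s$, it gives (b), because $m\le2s$.
\end{proof}

Call a set an {\em $N$-region} if, for some halfspaces $H_1,\ldots,H_N$ and some $0\le a,j\le N$, it consists of the points that lie in all of $H_1,\ldots,H_a$ and in at least $j$ of the others.

\begin{proposition}[Heavy region of a network]\label{prop: region}
Let $F$ be a network on $\R^d$ with $N$ neurons, $\mu$ a log-concave probability measure on $\R^d$, and $s\ge0$. There is an $N$-region $U$ with $\mu(U)\ge e^{-C(d+s)}$ such that either $F$ is constant on $U$, or $S>s$ everywhere on $U$.
\end{proposition}

\begin{proof}
We fix the firing pattern one layer at a time, starting with $U_0=\R^d$ and $d_0=d$. Suppose that $U_{l-1}$ is an intersection of halfspaces, one for each neuron in the first $l-1$ layers, and has positive measure. Suppose that these layers have a fixed pattern on $U_{l-1}$, with $d_1,\ldots,d_{l-1}$ spikes, and that $d_1+\cdots+d_{l-1}\le s$.

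On $U_{l-1}$, the input to layer $l$ agrees with an affine function of $x$. Since silent neurons output zero, this function takes values in a space of dimension $d_{l-1}$. The image of $\mu(\,\cdot\mid U_{l-1})$ under it is log-concave. Apply Lemma~\ref{lem: cell} to this image and to the halfspaces on which the neurons of layer $l$ fire, and pull the result back to $U_{l-1}$.

In case (b), we obtain a region of conditional measure at least $e^{-C(d_{l-1}+s)}$ on which $S>s$, and we stop. In case (a), we obtain a set $U_l$ of conditional measure at least $e^{-C(d_{l-1}+d_l)}$ on which layer $l$ has a fixed pattern with $d_l\le s$ spikes. We stop if $d_1+\cdots+d_l>s$, since then $S>s$ on $U_l$. We also stop if $l$ is the output layer, since then $F$ is constant on $U_l$. Otherwise we continue.

In every case, the numbers $d_1,d_2,\ldots$ that were chosen add up to at most $2s$. The product of the conditional measures is therefore at least $e^{-C(d+5s)}$.
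\end{proof}

\section{Silence}\label{s: silence}

Throughout this section, $\log^4K\le n\le K$. Put
$$
R=\Big(1-\frac1{\log K}\Big)\sqrt n,\qquad
T(t)=\s\{x:\ip{w}{x}>t\}+K^{-2},
$$
where $w$ is any unit vector. Let $\rho$ be the density of $\ip{w}{x}$ under $\s$. The following routine estimates are proved in the appendix.

\begin{lemma}[Spherical caps]\label{lem: caps}
There is a number $\Lambda\le C\sqrt{n\log K}$ such that the following hold.
\begin{enumerate}[(i)]
\item If $z$ is standard normal in a dimension between $n-\sqrt n$ and $n$, then $\P\{\|z\|_2\le R\}\le K^{-2}$.
\item $\rho(t)\le\Lambda e^{\Lambda|t-t'|}\,T(t')$ for all $t,t'\in\R$.
\item $Q(Rt)\le C\,T(t)$ for all $t\in\R$.
\end{enumerate}
\end{lemma}

We also need \v{S}id\'ak's inequality \cite{Si}. For any centered Gaussian vector $(X_i)$ and any $a_i\ge0$,
\begin{equation}\label{eq: sidak}
\P\{|X_i|\le a_i\text{ for all }i\}\ge\prod_i\P\{|X_i|\le a_i\}.
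\end{equation}

\subsection{Small caps leave much uncovered}

To pass to the deeper layers, we must know that the uncovered set is large and also that it looks log-concave in projection.

\begin{lemma}[Silent set]\label{lem: silent}
Consider finitely many unit vectors $w_i\in\R^n$ and numbers $\beta_i\ge1/R$. Let $V$ be a subspace of dimension $1\le d\le\sqrt n$, with orthogonal projection $P_V$. There is a log-concave probability measure $\mu$ on $V$ such that, for every Borel set $U\subset V$,
$$
\s\big\{x: P_Vx\in U,\ \ip{w_i}{x}\le\beta_i\text{ for all }i\big\}
\ge2^{-d}\Big(e^{-8\sum_iQ(R\beta_i)}\mu(U)-2K^{-2}\Big).
$$
\end{lemma}

\begin{proof}
{\em Step 1. A Gaussian model.}
Let $z$ be standard normal in $V^\perp$, and put
$$
X(u,z)=u+\sqrt{1-\|u\|_2^2}\;\frac{z}{\|z\|_2}.
$$
This point has law $\s$ if $u$ is independent of $z$ and has density proportional to $(1-\|u\|_2^2)^{(n-d-2)/2}$ on the unit ball of $V$. Since $1-t\le e^{-t}$, the normalizing factor of that density is at least $((n-d-2)/2\pi)^{d/2}\ge(n/4\pi)^{d/2}$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, on the set $\|u\|_2^2\le1/2$ the density is at least
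$$
2^{-d}\,(n/\pi)^{d/2}e^{-n\|u\|_2^2}.
$$
This is $2^{-d}$ times the density of $N(0,I_V/2n)$.

From now on let $u\sim N(0,I_V/2n)$ be independent of $z$, and let $G$ be the event that $\|u\|_2^2\le1/2$ and $\|z\|_2>R$. We have shown that
\begin{equation}\label{eq: model}
\s(A)\ge2^{-d}\,\P\{G\text{ holds and }X(u,z)\in A\}
\end{equation}
for every Borel set $A$. Gaussian concentration and Lemma~\ref{lem: caps}(i) give $\P(G^c)\le2K^{-2}$.

\smallskip
{\em Step 2. Slabs.}
Let $\Omega$ be the event that
$$
\big|\ip{w_i}{u}\pm\ip{w_i}{z}/R\big|\le\beta_i\quad\text{for all $i$ and both signs.}
$$
Each of these Gaussian variables has variance at most $R^{-2}$, and $2Q(R\beta_i)\le2Q(1)<1/2$. By \eqref{eq: sidak},
$$
\P(\Omega)\ge\prod_i\big(1-2Q(R\beta_i)\big)^2\ge e^{-8\sum_iQ(R\beta_i)}.
$$
On $\Omega\cap G$ we have $\ip{w_i}{X}\le|\ip{w_i}{u}|+|\ip{w_i}{z}|/R\le\beta_i$ for all $i$.

Let $\mu$ be the law of $u$ conditioned on $\Omega$. It is log-concave because $\Omega$ is a convex condition on $(u,z)$. Since $P_VX=u$, the lemma follows from \eqref{eq: model}.
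\end{proof}

\subsection{Small caps miss close pairs}

Let $0<\d\le1/\sqrt{\log K}$, and define $\theta\in(0,\pi/2)$ by $\sin\theta=\d/2$. A {\em random pair} is
$$
x^\pm=u\cos\theta\pm v\sin\theta,
$$
where $(u,v)$ is a uniformly distributed orthonormal pair in $\R^n$. These are unit vectors at distance $\d$. A halfspace {\em splits} the pair if it contains exactly one of them.

\begin{lemma}[Unsplit pairs]\label{lem: pair}
Consider finitely many halfspaces $H_i=\{x:\ip{w_i}{x}>t_i\cos\theta\}$ with unit vectors $w_i$. The probability that none of them splits a random pair is at least
$$
\exp\Big(-C\d\sqrt{\log K}\,\sum_iT(t_i)\Big)-K^{-2}.
$$
\end{lemma}

The factor $\sqrt{\log K}$ is the ratio of boundary to volume for a small cap. Summing such ratios over many halfspaces is familiar from bounds on average sensitivity \cite{Kane,A}. The additional point here is that the sum appears in the exponent.

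\begin{proof}
Write $v=z/\|z\|_2$, where, given $u$, the vector $z$ is standard normal in $u^\perp$. Put $\kappa=R\cot\theta\ge\sqrt n/\d$. Suppose that $\|z\|_2>R$ and
\begin{equation}\label{eq: slabs}
|\ip{w_i}{z}|\le\kappa\,|\ip{w_i}{u}-t_i|\quad\text{for all }i.
\end{equation}
Then almost surely $|\ip{w_i}{v}|\sin\theta<|\ip{w_i}{u}-t_i|\cos\theta$ for all $i$, so no $H_i$ splits the pair. The condition on $\|z\|_2$ fails with probability at most $K^{-2}$.

Let $\psi(t)=-\log\P\{|\gamma|\le|t|\}$. Apply \eqref{eq: sidak} conditionally on $u$, and then Jensen's inequality. This shows that \eqref{eq: slabs} has probability at least
$$
\exp\Big(-\sum_i\E\psi\big(\kappa(\ip{w_i}{u}-t_i)\big)\Big).
$$
By Lemma~\ref{lem: caps}(ii) and a change of variables,
$$
\E\psi\big(\kappa(\ip{w_i}{u}-t_i)\big)
\le\frac\Lambda\kappa\,T(t_i)\int_\R e^{\Lambda|t|/\kappa}\psi(t)\,dt.
$$
Here $\Lambda/\kappa\le C\d\sqrt{\log K}\le C$. The function $\psi$ has a logarithmic singularity at zero and a Gaussian tail, so the integral is bounded by an absolute constant.
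\end{proof}

\section{Sampling}\label{s: sampling}

We transfer these statements to finite data by the relative deviation bound of Vapnik and Chervonenkis; see \cite[Theorem~5.1]{BBL}. Let $\hat P$ be the empirical measure of $M$ independent samples from $P$. Suppose that a class of sets has at most $\Pi$ traces on any $2M$ points. Then, with probability at least $1-\e$, every set $A$ in the class satisfies
\begin{equation}\label{eq: vc}
P(A)\le2\hat P(A)+\frac{4\log(4\Pi/\e)}{M}.
\end{equation}
Halfspaces in $\R^n$ have at most $(2M+1)^{n+1}$ traces on $2M$ points. Hence $N$-regions have at most $(N+1)^2(2M+1)^{N(n+1)}$.

We normalize the first hidden layer so that neuron $i$ fires at a unit vector $x$ exactly when $\ip{w_i}{x}>\beta_i$, with $\|w_i\|_2=1$. A neuron with zero weights is given an arbitrary $w_i$ and $\beta_i=\pm2$.

\begin{proof}[Proof of Theorem~\ref{thm: random}]
{\em Step 1. Typical data.}
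We may assume that $n\le K$. Apply \eqref{eq: vc} with $\e=K^{-3}$ to halfspaces and, for each $N\le K$, to the sets $A\times\{y\}$, where $A$ is a $2N$-region and $y$ is a label. With probability at least $1-1/K$, the following hold:
\begin{enumerate}[(a)]
\item every halfspace $H$ satisfies $\s(H)\le2\hat\s(H)+Cn\log K/K$, where $\hat\s$ is the empirical measure of the points $x_k$;
\item for each $N\le K$, every $2N$-region $A$ with $\s(A)>CNn\log K/K$ contains data points of both labels.
\end{enumerate}
Fix such data and a network $F$ that memorizes them. Put $\eta=Nn\log K/K$. We may assume that $\eta\le1$ and $s\le\log K$, since otherwise \eqref{eq: capacity} is trivial.

\smallskip
{\em Step 2. Sparse and dense neurons.}
Under either definition of $s$, the average of $S_1$ over the data is at most $s$. By (a) and Lemma~\ref{lem: caps}(iii), summing over the first hidden layer gives
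$$
\sum_iQ(R\beta_i)\le C\sum_iT(\beta_i)\le C(s+1).
$$
Call a neuron of this layer {\em sparse} if $\beta_i\ge1/R$, and {\em dense} otherwise. Each dense neuron contributes at least $Q(1)$ to the sum on the left. So there is an integer $1\le d\le C(s+1)$ that bounds the number of dense neurons, and $d\le\sqrt n$ because $s\le\log K$. Choose a $d$-dimensional subspace $V$ that contains their weight vectors. Let $\mu$ be the measure that Lemma~\ref{lem: silent} provides for $V$ and the sparse neurons.

Let $F'$ be the network on $V$ obtained from $F$ by setting the weights and biases of the sparse neurons to zero. If all sparse neurons of $F$ are silent at $x$, then each neuron has the same output in $F$ at $x$ as in $F'$ at $P_Vx$.

\smallskip
{\em Step 3. A large region with at most one label.}
If $s=\max_kS(x_k)$, let $U\subset V$ be the region that Proposition~\ref{prop: region} provides for $F'$, $\mu$ and $s$. If the first layer has threshold activation and $s$ is the average of $S_1$, let $U$ be the heaviest cell of the dense neurons. Then $\mu(U)\ge2^{-d}$ and $F'$ is constant on $U$. In both cases $\mu(U)\ge e^{-C(s+1)}$.

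Let $A$ be the set of points $x$ such that $P_Vx\in U$ and $\ip{w_i}{x}\le\beta_i$ for all sparse neurons. This is a $2N$-region, and Lemma~\ref{lem: silent} gives
$$
\s(A)\ge e^{-C(s+1)}-2K^{-2}.
$$
Either $F$ is constant on the spherical part of $A$, or $S>\max_kS(x_k)$ there. In neither case can $A$ contain data points of both labels. By (b), $\s(A)\le C\eta$. Since $K^{-2}\le\eta$, we obtain $e^{-C(s+1)}\le C\eta$. This is \eqref{eq: capacity}, after enlarging $C$.
\end{proof}

\begin{theorem}[Close pairs]\label{thm: pairs}
Let $N\le K^{0.99}$ and $0<\d\le1/\sqrt{\log K}$. There are $K$ labeled, $\d$-separated unit vectors with the following property. Every threshold network with at most $N$ neurons that memorizes them satisfies
$$
\frac1K\sum_kS_1(x_k)\ge\frac{c\sqrt{\log K}}{\d}.
$$
\end{theorem}

\begin{proof}
Let $n=\lceil\log^4K\rceil$ and $M=\lfloor K/2\rfloor$. Take $M$ independent random pairs $x_k^\pm=u_k\cos\theta\pm v_k\sin\theta$, and give opposite labels to the two points of each pair. If $K$ is odd, add one independent uniform point. With high probability the points $u_k$ and the extra point are $1$-separated. Since $\|x_k^\pm-u_k\|_2\le\d$, the data are then $\d$-separated.

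Apply \eqref{eq: vc} with $\e=1/K$ to two classes. The first consists of halfspaces, sampled at the points $u_k$. The second consists of the sets of pairs left unsplit by $N$ halfspaces. It has at most $(4M+1)^{N(n+1)}$ traces on $2M$ pairs. Fix data for which both conclusions hold.

Consider a memorizing network, let $s$ be the average of $S_1$, and put $t_i=\beta_i/\cos\theta$. If $\ip{w_i}{u_k}>t_i$, then neuron $i$ fires at one of the points $x_k^\pm$. Since $K\le3M$, the first class gives
$$
\sum_iT(t_i)\le6s+\frac{CNn\log K}{K}\le6s+1.
$$
The first layer must split every pair in the data, for otherwise two points with opposite labels would get the same output. Lemma~\ref{lem: pair} and the second class therefore give
$$
\exp\big(-C\d\sqrt{\log K}\,(6s+1)\big)\le K^{-2}+\frac{CNn\log K}{K}\le K^{-0.009}.
$$
Thus $6s+1\ge c\sqrt{\log K}/\d$. The right side is at least $c\log K$, which absorbs the $1$.
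\end{proof}

\section{Encoding and retrieval}\label{s: constructions}

\subsection{From separated points to short codes}

Put $m=\lceil8\log K\rceil$.

\begin{proposition}[Encoding]\label{prop: encoding}
Let $N\ge\sqrt K$ and $N^{-0.99}\le\d\le1$, and let $x_1,\ldots,x_K$ be $\d$-separated unit vectors. There are two threshold layers, each with at most $N/4$ neurons, followed by a linear map, that send the points $x_k$ to distinct elements of $\{0,1\}^m$. On each $x_k$ they emit at most $C(\log K+\sqrt{\log K}/\d)$ spikes.
\end{proposition}

\begin{proof}
{\em Step 1. The first layer.}
Let $A\ge1$ be a large absolute constant, and put
$$
r=\Big\lfloor\frac N{4m}\Big\rfloor,\qquad
p=\frac Ar\Big(1+\frac1{\d\sqrt{\log K}}\Big).
$$
For large $K$ our assumptions give $p\le CAN^{-0.01}\log K\le K^{-0.004}$. Define $b$ by $Q(b)=p$. Then $b\ge c\sqrt{\log K}$, where $c$ does not depend on $A$. The first layer has $m$ groups of $r$ neurons $\one_{\{\ip{g}{x}>b\}}$, with independent standard normal vectors $g$.

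The number of spikes at a given point is binomial with mean $mrp\ge m$. By Chernoff's inequality it exceeds $2mrp$ with probability at most $e^{-m/3}\le K^{-2}$. Note that $mrp\le CA(\log K+\sqrt{\log K}/\d)$.

\smallskip
{\em Step 2. One neuron and one pair.}
Let $x,x'$ be distinct data points and $\alpha=\ip{x}{x'}$. Let $q$ be the probability that a neuron fires at exactly one of them. Write $\ip{g}{x}=\gamma$ and $\ip{g}{x'}=\alpha\gamma+\sqrt{1-\alpha^2}\,\gamma'$, with independent standard normal $\gamma,\gamma'$. Suppose that
$$
b<\gamma\le b+\d/\sqrt2\quad\text{and}\quad\gamma'\le-1.
$$
Then the neuron fires at $x$ but not at $x'$. This is clear for $\alpha\le0$, and for $\alpha>0$ it follows from $1-\alpha^2\ge1-\alpha\ge\d^2/2$. Since $Q(b+t)\le e^{-bt}Q(b)$ for $t\ge0$, we obtain
$$
q\ge Q(1)\,p\,\big(1-e^{-b\d/\sqrt2}\big)\ge cp\min\big(1,\d\sqrt{\log K}\big).
$$
So $qr\ge1$ if $A$ is large enough. Also $q\le2p\le1/2$.

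\smallskip
{\em Step 3. Parities.}
Let $Z_j(x)$ be the number of spikes in group $j$. The code of $x$ is $(Z_j(x)\bmod2)_{j\le m}$. The $j$-th bits of the codes of $x$ and $x'$ differ with probability
$$
\tfrac12\big(1-(1-2q)^r\big)\ge\tfrac14,
$$
independently for different $j$. So the codes coincide with probability at most $(3/4)^m\le K^{-2.3}$. By the union bound, some choice of weights gives distinct codes and at most $2mrp$ spikes at every data point.

The second layer consists of the neurons $\one_{\{Z_j\ge t\}}$ for $j\le m$ and $1\le t\le r$. It emits exactly as many spikes as the first layer. Finally,
$$
Z_j\bmod2=\sum_{t=1}^r(-1)^{t+1}\one_{\{Z_j\ge t\}}
$$
is a linear function of its outputs.
\end{proof}

\subsection{From codes to labels}

The next construction combines tabulation hashing \cite{CW} with a cascade of tables in which colliding keys are passed on, as in \cite{MSSZ}. Equality is tested by linearizing a square, as in \cite{A}.

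\begin{proposition}[Retrieval]\label{prop: retrieval}
Any $K$ distinct points $\xi_k\in\{0,1\}^m$, with any labels, can be memorized by a threshold network with three hidden layers and at most $C\sqrt K$ neurons, such that $S(\xi_k)\le C\log K$ for all $k$.
\end{proposition}

\begin{proof}
{\em Step 1. Blocks.}
Split a code $\xi$ into $a=24$ blocks $\xi^1,\ldots,\xi^a$, each of at most $\frac14\log_2K$ bits. For each pair of blocks and each possible value of that pair, the first layer has a neuron that indicates this value. It is a conjunction of literals, hence a threshold function. The layer has at most $\binom a2\sqrt K$ neurons and emits $\binom a2$ spikes. Every function of two blocks is linear in its outputs.

\smallskip
{\em Step 2. A hash value for one spike.}
For a positive integer $M$, consider
$$
h(\xi)=\tau_1(\xi^1)+\cdots+\tau_a(\xi^a)\in\{1,\ldots,aM\},
$$
where all values of the functions $\tau_j$ are independent and uniform in $\{1,\ldots,M\}$. Two distinct codes have the same value of $h$ with probability at most $1/M$. For an integer $v$, the expression $\frac12-(h-v)^2$ is a sum of functions of at most two blocks, and it is positive exactly when $h=v$. So $aM$ neurons of the second layer can indicate the value of $h$, and exactly one of them fires.

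\smallskip
{\em Step 3. The cascade.}
Let $I_1=\{1,\ldots,K\}$. Given $I_i\ne\emptyset$, take two independent hash functions $h_i,h_i'$ with $M_i=\lceil2|I_i|^{1/2}\rceil$. Call $(h_i(\xi_k),h_i'(\xi_k))$ the {\em address} of $k$ in round $i$. Let $I_{i+1}$ consist of those $k\in I_i$ that share their address with another member of $I_i$. The expected size of $I_{i+1}$ is at most $|I_i|^2/M_i^2\le|I_i|/4$. Fix $h_i,h_i'$ for which $|I_{i+1}|\le|I_i|/4$.

There are at most $1+\log_4K$ rounds, and $\sum_iM_i\le C\sqrt K$. The second layer indicates the values of all $h_i$ and $h_i'$, with two spikes per round.

\smallskip
{\em Step 4. Reading the tables.}
The third layer has a neuron $(i,v',y)$ for each round $i$, value $v'\le aM_i$ and label $y$. It fires when
$$
\one_{\{h_i'=v'\}}+\sum_v\one_{\{h_i=v\}}>\tfrac32.
$$
The sum is over those $v$ for which $(v,v')$ is the address of a member of $I_i\setminus I_{i+1}$ with label $y$. At most one neuron fires in each round. The output neuron has zero bias and gives weight $(2y-1)2^{-i}$ to the neuron $(i,v',y)$.

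Let $k\in I_i\setminus I_{i+1}$. In each earlier round the address of $k$ was shared, so no neuron of that round fires on $\xi_k$. Round $i$ contributes $(2y_k-1)2^{-i}$. All later rounds together contribute less than $2^{-i}$ in absolute value. Hence the output is $y_k$.
\end{proof}

\subsection{ReLU networks}

\begin{proposition}[Binary search]\label{prop: relu}
Any $K$ distinct points $x_k\in\R^n$, with any labels, can be memorized by a ReLU network with at most $C\sqrt K$ neurons, such that $S(x_k)\le C\log K$ for all $k$.
\end{proposition}

\begin{proof}
We may use threshold neurons freely. Indeed, on finite data the input $t$ of such a neuron is either at most $0$ or at least some $\e>0$. There $\one_{\{t>0\}}=(t/\e)_+-(t/\e-1)_+$, and both ReLU neurons are silent when $t\le0$. So the replacement at most doubles the size and the number of spikes.

Choose an affine function $z$ that takes distinct positive values on the data. Order the points by $z$ and write their ranks $0,\ldots,K-1$ with $J=\lceil\log_2K\rceil$ binary digits, the most significant first. Among the first $j$ digits, let $\pi_j$ be the string of those in odd positions and $\pi_j'$ the string of those in even positions. For $j=0,\ldots,J$ we build a layer that holds $z$ and the indicators of all possible values of $\pi_j$ and of $\pi'_j$. It has at most $C2^{j/2}$ neurons, of which three fire. For $j=0$ both indicators are the constant $1$.

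Suppose that $j+1$ is odd; the other case is symmetric. For each value $(\pi,\pi')$ of $(\pi_j,\pi'_j)$, choose a number $t_{\pi,\pi'}$ that strictly separates the $z$-values of the data points with this prefix according to their next digit. The next layer copies $z$ and the indicators of $\pi'_j$. To indicate that $\pi_{j+1}$ is $\pi$ followed by the digit $\omega$, it uses the neuron that fires when
$$
(2\omega-1)\Big(z-\sum_{\pi'}t_{\pi,\pi'}\one_{\{\pi'_j=\pi'\}}\Big)-M\big(1-\one_{\{\pi_j=\pi\}}\big)>0,
$$
where $M$ is sufficiently large.

The pair $(\pi_J,\pi_J')$ identifies the data point. One more layer has a neuron for each $\pi$, which fires when $\pi_J=\pi$ and $(\pi,\pi'_J)$ belongs to a point with label $1$. This is a threshold function, as in Step 4 above. The output neuron takes the OR of this layer. In total we used $C\sum_{j\le J}2^{j/2}\le C\sqrt K$ neurons and at most $C\log K$ spikes.
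\end{proof}

\subsection{Inhibition}

Let us step outside the model for a moment. Say that a layer has {\em inhibition} if its neurons form ordered groups, and in each group only the first neuron with a positive input fires.

\begin{proposition}\label{prop: inhibition}
Fix $0<\d\le1$ and let $K$ be large enough in terms of $\d$. Any $K$ labeled, $\d$-separated unit vectors can be memorized by a threshold network with inhibition in the first layer, using $O_\d(K^{0.51})$ neurons and $O_\d(1)$ spikes on each point.
\end{proposition}

\begin{proof}
Take $a=\lceil C/\d^2\rceil$ groups of $r=\lfloor K^{1/4}\rfloor$ Gaussian neurons with bias $b$, where $Q(b)=2\log K/r$. A given group is silent at a given point with probability at most $K^{-2}$. By \cite[Proposition~3.1]{V}, two distinct data points satisfy
$$
\P\{\ip{g}{x}>b,\ \ip{g}{x'}>b\}\le2e^{-b^2\d^2/8}Q(b).
$$
Consider the first neuron of a group that has a positive input at $x$ or at $x'$. The two points have the same winner only if its input is positive at both. This has probability at most $2e^{-b^2\d^2/8}\le2K^{-c\d^2}$.

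By the union bound, we can fix weights for which every group has a winner at every data point and the $K$ lists of winners are distinct. Use the $a$ winners as the blocks in the proof of Proposition~\ref{prop: retrieval}, with $M_i=\lceil K^{0.51}\rceil$ in every round. We can then arrange that $|I_{i+1}|\le K^{-0.02}|I_i|$, so there are at most $51$ rounds.
\end{proof}

\section{Assembly}\label{s: assembly}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
The assumption $C\sqrt K\le K^{0.99}$ makes $K$ as large as we need.

\smallskip
{\em Upper bounds.}
Compose the networks of Propositions~\ref{prop: encoding} and \ref{prop: retrieval}, absorbing the linear map into the next layer. The result has five hidden layers and at most $N/2+C_1\sqrt K\le N$ neurons, where $C_1$ is the constant of Proposition~\ref{prop: retrieval}. It emits at most $C(\log K+\sqrt{\log K}/\d)$ spikes on each data point. The upper bound in \eqref{eq: relu} is Proposition~\ref{prop: relu}.

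\smallskip
{\em Lower bounds.}
Take random data in dimension $n=\lceil\log^4K\rceil$. With high probability they are $1$-separated and satisfy the conclusion of Theorem~\ref{thm: random}. Since $K/(Nn\log K)\ge K^{0.009}$, that theorem gives $s\ge c\log K$. This proves the lower bound in \eqref{eq: relu}, and the one in \eqref{eq: thr} for $\d\ge1/\sqrt{\log K}$. For smaller $\d$ the second term in \eqref{eq: thr} dominates, and Theorem~\ref{thm: pairs} applies. For threshold networks, both arguments bound the average of $S_1$.
\end{proof}

\appendix
\section{Estimates for spherical caps}

\begin{proof}[Proof of Lemma~\ref{lem: caps}]
(i) In the stated dimensions, $\sqrt n-2\le\E\|z\|_2\le\sqrt n$. Put $R'=(1+1/\log K)\sqrt n$. Since $\sqrt n/\log K\ge\log K$, Gaussian concentration gives
\begin{equation}\label{eq: norm}
\P\{\|z\|_2\notin(R,R')\}\le2e^{-(\log K-2)^2/2}\le K^{-2}.
\end{equation}

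(ii) On $[-1,1]$ we have $\rho(t)=c_n(1-t^2)^{(n-3)/2}$ with $c_n\le\sqrt n$. Put $t_*=3\sqrt{\log K/n}$. We first check that $\rho\le\Lambda T$ for $\Lambda=e^4nt_*$.

If $t\le0$, then $T(t)\ge1/2$ and $\rho(t)\le\sqrt n$. If $t\ge t_*$, then $\rho(t)\le\sqrt n\,K^{-2}\le\sqrt n\,T(t)$. Let $0<t<t_*$ and put $\Delta=1/(nt_*)\le t_*$. On $[0,2t_*]$ we have $|(\log\rho)'|\le4nt_*$. So $\rho\ge e^{-4}\rho(t)$ on $[t,t+\Delta]$, and $T(t)\ge e^{-4}\Delta\rho(t)$, as required.

Since $T'=-\rho$, it follows that $\log T$ is $\Lambda$-Lipschitz. The two facts together give (ii).

(iii) The claim is trivial for $t\le0$. For $t\ge t_*$ we have $Q(Rt)\le e^{-R^2t_*^2/2}\le K^{-2}$. Let $0<t<t_*$, and let $g$ be standard normal in $\R^n$. If $g_1>Rt$ and $\|g\|_2<R'$, then $g_1/\|g\|_2>tR/R'$. Using \eqref{eq: norm} and the Lipschitz bound, we conclude that
$$
Q(Rt)\le T(tR/R')\le e^{2\Lambda t_*/\log K}\,T(t)\le C\,T(t),
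$$
because $\Lambda t_*=9e^4\log K$.
\end{proof}

\end{document}
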